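\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\C}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\renewcommand{\vec}[1]{\mathbf{#1}}
\DeclareMathOperator{\td}{td}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\title{The Expressive Power of Cost Functions\\ in Resource Graph Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which finite games can be written as resource graph games when the cost functions are prescribed. Given a set of cost functions, not all zero, we allow disjoint and positively scaled copies of its members, arbitrary strategy sets, and dummy players. Additive constants in the private costs are ignored.
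\begin{enumerate}
\item For unweighted players, the answer depends only on two explicit numbers $p,q\in\{1,2,\dots,\infty\}$. The representable games are exactly the sums of identical-interest games among at most $p$ players and zero-sum games among at most $q$ players. The cost functions that guarantee pure equilibria, characterized by Harks, Klimm, and Matuschke, form the level $q=1$.
\item For weighted players and continuous costs, every finite game is representable with suitable weights, unless the effects between resources are polynomials of bounded degree and the separable parts solve a common linear differential equation with constant coefficients. In that case we describe the representable games for all non-resonant weights. In particular, for $n\geq 3$, every $n$-player game is a weighted congestion game with polynomial costs of degree $3n-5$, and no smaller degree suffices.
\item For unweighted players and rational costs, a mixed equilibrium with rational probabilities is guaranteed if and only if $q=1$ or all cost functions are affine.
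\item For a fixed finite set of efficiently computable rational cost functions, unweighted players, and explicitly listed strategies, we classify the complexity of finding an exact equilibrium in terms of $(p,q)$. For $q\geq2$, the problem is polynomial, $\mathsf{PPAD}$-complete, or $\mathsf{FIXP}$-complete.
\end{enumerate}
\end{abstract}

\section{Introduction}

Models of traffic and communication systems usually fix the way in which resources respond to load and leave open which resources the agents may use. The choice of cost functions then limits the strategic situations that the model can describe. Such limits are the source of positive results. Congestion games, for instance, have pure equilibria because they can describe only potential games.

We study these limits for the \emph{resource graph games} of Jiang et al.~\cite{JCL}. Every player $i$ selects a subset of $m$ resources, written as an incidence vector $\vec x_i$. The choices add up to a load vector $\vec x=\sum_i\vec x_i$, and player $i$ pays
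\[
\pi_i(x)=\vec x_i^\top\vec c(\vec x).
\]
The cost $c_r(\vec x)$ of resource $r$ may depend on the loads of other resources. The following examples show increasingly strong dependencies of this kind.

\begin{example}[Separable costs]\label{ex:sep}
If $c_r(\vec x)=f_r(x_r)$ for all $r$, we call $\vec c$ separable. This gives the congestion games of Rosenthal~\cite{Ros}.
\end{example}

\begin{example}[Two-way roads]\label{ex:road}
In the spirit of Dafermos~\cite{Daf}, let the two directions of a road have costs $c_1(\vec x)=(x_1+\gamma x_2)^4$ and $c_2(\vec x)=(x_2+\gamma x_1)^4$, where $\gamma\in[0,1]$ measures the effect of oncoming traffic.
\end{example}

\begin{example}[Attacked resources]\label{ex:attack}
In the bilevel load balancing games of Harks et al.~\cite{HKM}, each of $m\geq2$ resources costs its own load, and a damage $B>0$ is divided equally among the resources of maximum load.
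\end{example}

Harks, Klimm, and Matuschke~\cite{HKM} consider sets of cost functions that are closed under composition, that is, under placing independent copies side by side. They prove that such a set guarantees pure Nash equilibria exactly when each member has the form
\begin{equation}\label{eq:hkm}
\vec c(\vec x)=\vec f(\vec x)+\vec A\vec x\qquad\text{with $\vec f$ separable and $\vec A$ symmetric.}
\end{equation}
For every other cost function, their proof exhibits one game without a pure equilibrium. We ask for \emph{all} games that can be assembled from copies of given cost functions. The answer shows what lies beyond~\eqref{eq:hkm} and which weaker guarantees remain valid there.

\subsection{Our results}

Let $\C$ be a set of cost functions, not all zero. We call a finite game \emph{representable} if, up to additive constants and dummy players, it is a resource graph game composed of positive multiples of members of $\C$ (Definition~\ref{def:rep}).

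\begin{enumerate}
\item Theorem~\ref{thm:unweighted} settles the unweighted case. Let $p$ be the supremum of the degrees of the cost functions $\vec c\in\C$ and of their social costs $\vec x^\top\vec c(\vec x)$. Let $q\geq1$ be the least number such that every $\vec c\in\C$ is a separable function plus a polynomial map of degree at most $q$ whose part of degree $q$ has a symmetric Jacobian. The representable games are the sums of identical-interest games among at most $p$ players and zero-sum games among at most $q$ players. In Example~\ref{ex:road} we have $p=5$, while $q=1$ for $\gamma=0$, $q=5$ for $0<\gamma<1$, and $q=4$ for $\gamma=1$. The single cost function of Example~\ref{ex:attack} has $p=q=\infty$ and represents every finite game.

\item Theorem~\ref{thm:weighted} treats weighted players and continuous costs. Every finite game is representable with suitable weights if and only if $\C$ is not of \emph{finite type}. For sets of finite type and non-resonant weights, we describe the representable games using the derivatives of $u/(1-e^{-u})$. It follows that, for $n\geq3$, the least degree for which polynomial weighted congestion games represent all $n$-player games is $3n-5$ (Corollary~\ref{cor:degree}). The factor $3$, in place of $2$, is caused by the vanishing of the odd Bernoulli numbers.

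\item Theorem~\ref{thm:rational} is a counterpart of the characterization in~\cite{HKM} for mixed equilibria. For unweighted players, exactly two composition-closed sets of rational cost functions are maximal among those that guarantee an equilibrium with rational probabilities: the functions~\eqref{eq:hkm} and the affine functions. A set contained in neither reproduces the equilibrium set of every finite game with rational costs.

\item Theorem~\ref{thm:complexity} gives the resulting complexity classification for fixed finite sets of efficiently computable rational cost functions and explicitly listed strategies. The same method shows that computing an exact equilibrium of a weighted congestion game with quadratic costs is $\mathsf{FIXP}$-complete (Theorem~\ref{thm:quadratic}).
\end{enumerate}

\subsection{Related work}

Monderer and Shapley~\cite{MS} prove that every finite exact potential game is isomorphic to a congestion game. Ui~\cite{Ui} shows that the potential games are the sums of identical-interest games among subsets of the players. Milchtaich~\cite{Mil} represents every finite game as a weighted network congestion game, and Jiang et al.~\cite{JLB} represent every finite game as an action graph game. These representations choose the cost functions to fit the game. Here the cost functions are fixed first. In contrast to~\cite{Mil}, we do not require strategies to be paths in a network.

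Characterizations for prescribed cost functions concern particular properties of the resulting games. For weighted congestion games with continuous costs, Harks et al.~\cite{HKMo} determine when weighted potentials are guaranteed, and Harks and Klimm~\cite{HK} determine when pure equilibria are guaranteed. Both answers consist of affine and exponential functions. The work closest to ours is~\cite{HKM}, which treats pure equilibria for non-separable costs. We take from it the composition operation and the use of dummy players to set background loads.

Our proofs start from M\"obius inversion over subsets of players. Related decompositions are studied by Sandholm~\cite{San} and Arditti et al.~\cite{ACF}, and Gopalakrishnan et al.~\cite{GMW} use inclusion--exclusion to construct cost sharing games. Splitting a game into an identical-interest part and a zero-sum part is classical, see Kalai and Kalai~\cite{KK}. Bernoulli numbers enter the study of weighted congestion games through Faulhaber's formula in Christodoulou et al.~\cite{CGGS}, who use it to design an approximate potential.

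Babichenko and Rubinstein~\cite{BR} prove $\mathsf{CLS}$-completeness for mixed equilibria of congestion games. Anagnostides et al.~\cite{APY} prove it for network coordination games and linear network congestion games. Exact equilibria are $\mathsf{PPAD}$-complete for two-player games (Chen et al.~\cite{CDT}) and $\mathsf{FIXP}$-complete for three-player games (Etessami and Yannakakis~\cite{EY}). Our simulation in Section~\ref{sec:rational} adapts the arithmetic gadgets of Bubelis~\cite{Bub} and Daskalakis et al.~\cite{DGP} to multiplications that also change the costs of their input players.

\section{Preliminaries}

A \emph{finite game} consists of a finite player set $N$, finite non-empty strategy sets $X_i$, and a map $\pi\colon X\to\R^N$ of private costs, where $X=\prod_iX_i$. Games on the same $X$ are added pointwise. For $T\subseteq N$, we write $x_T\in X_T$ for the restriction of a profile and regard $\R^T$ as a subspace of $\R^N$. Indicator vectors are denoted by $\vec 1_S$ and $\vec 1_r$. Let
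\[
I_T=\R\cdot\vec 1_T,\qquad Z_T=\Bigl\{\vec v\in\R^T:\sum_{i\in T}v_i=0\Bigr\}.
\]
A \emph{game among $T$} has the form $x\mapsto g(x_T)$ with $g\colon X_T\to\R^T$. It is an \emph{identical-interest} game if $g$ takes values in $I_T$, and a \emph{zero-sum} game if $g$ takes values in $Z_T$.

In a resource graph game, player $i$ has a weight $w_i>0$, its strategies are vectors $\vec x_i=w_i\vec 1_S$ with $S\subseteq[m]=\{1,\dots,m\}$, and $\pi_i(x)=\vec x_i^\top\vec c(\sum_j\vec x_j)$. In the \emph{weighted} setting, cost functions are maps $\R_{\geq0}^m\to\R^m$. In the \emph{unweighted} setting, all weights are $1$ and cost functions are maps $\Z_{\geq0}^m\to\R^m$. Since nobody pays for an unused resource, all statements about $c_r$ in the unweighted setting refer to the points with $x_r\geq1$. Note that a polynomial is determined by its values at these points. Throughout, $\C$ is a set of cost functions, possibly of different dimensions, that are not all zero.

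The \emph{composition} of $\vec c$ and $\vec c'$ is $(\vec c\oplus\vec c')(\vec x,\vec x')=(\vec c(\vec x),\vec c'(\vec x'))$. A \emph{$\C$-game} is a resource graph game whose cost function is a composition of finitely many \emph{copies} $\rho\,\vec c$ with $\vec c\in\C$ and a \emph{multiplier} $\rho>0$. A \emph{dummy} is a player with only one strategy.

\begin{definition}\label{def:rep}
A finite game is representable by $\C$ with weights $(w_i)_{i\in N}$ if there is a $\C$-game with the following properties. Its players are those of $N$, with these weights, and some dummies. For each $i\in N$, the strategies of $i$ in the two games are in bijection, and the private costs of $i$ in the two games differ by a constant.
\end{definition}

It is enough to give arbitrary maps in place of bijections. Indeed, fix $\vec c\in\C$ and a resource $r$, and let every strategy of every player use $r$ in an additional private copy of $\vec c$. This makes the strategies distinct and changes each private cost by a constant.

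Rational multipliers can be removed without changing equilibria. Multiply all of them by a common denominator, and replace each copy $\rho\,\vec c$ by $\rho$ copies of $\vec c$ that are used in the same way.

For a vector $\vec y$, let $\Delta_{\vec y}g(\vec z)=g(\vec z+\vec y)-g(\vec z)$. Fix the weights and a non-empty set $T\subseteq N$. Given $\vec c\in\C$, a point $\vec z$ of its domain, and sets $S_j\subseteq[m]$ for $j\in T$, put $\vec y_j=w_j\vec 1_{S_j}$. The associated \emph{interaction vector} $\vec v\in\R^T$ has the entries
\begin{equation}\label{eq:interaction}
v_i=\vec y_i^\top\Bigl(\prod_{j\in T\setminus\{i\}}\Delta_{\vec y_j}\Bigr)\vec c\,(\vec z+\vec y_i),\qquad i\in T.
\end{equation}
It vanishes if some $S_j$ is empty. Let $V_T$ be the linear span of all interaction vectors for $T$. The next lemma reduces our question to the computation of these spaces, in both settings.

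\begin{lemma}\label{lem:rep}
A finite game is representable by $\C$ with given weights if and only if it is the sum of a constant and of games $g_T\colon X_T\to V_T$ for $\emptyset\neq T\subseteq N$.
\end{lemma}

\begin{proof}
Consider one copy of $\vec c$ on which the dummies place load $\vec z$ and player $j$ places load $\vec y_j$, a function of $x_j$. Translation by $\sum_{j\neq i}\vec y_j$ is the operator $\prod_{j\neq i}(1+\Delta_{\vec y_j})$. Expanding the product gives
\begin{equation}\label{eq:mobius}
\vec y_i^\top\vec c\Bigl(\vec z+\sum_{j\in N}\vec y_j\Bigr)=\sum_{T\ni i}v^T_i,
\end{equation}
where $\vec v^T\in V_T$ is the interaction vector of $(\vec y_j)_{j\in T}$ at $\vec z$. This vector depends only on $x_T$. Summing over the copies proves necessity.

For sufficiency, let $K$ be the set of representable games on $X$. It contains the constants and is closed under sums and positive multiples. We show by induction on $|T|$ that it contains every $g\colon X_T\to V_T$.

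Fix an interaction vector $\vec v$ with data $\vec c,\vec z,(S_j)_{j\in T}$, and fix $a\in X_T$. Take one copy of $\vec c$ with dummy load $\vec z$. Player $j\in T$ uses $S_j$ if $x_j=a_j$ and nothing otherwise, and the players in $N\setminus T$ use nothing. Writing $[\cdot]$ for the indicator of a condition, \eqref{eq:mobius} shows that this represents
\[
[x_T=a]\,\vec v+\sum_{\emptyset\neq U\subsetneq T}[x_U=a_U]\,\vec v^U .
\]
By induction, $K$ contains the negative of each term in the sum. Hence $[x_T=a]\,\vec v\in K$ for all $a$, and therefore also
\[
-[x_T=a]\,\vec v=-\vec v+\sum_{b\in X_T\setminus\{a\}}[x_T=b]\,\vec v\in K.
\]
Every $g\colon X_T\to V_T$ is a non-negative combination of games $\pm[x_T=a]\,\vec v$.
\end{proof}

In the unweighted setting, the construction uses rational multipliers if $\C$ and the games $g_T$ are rational-valued. If, in addition, $\C$ is fixed and only sets with $|T|\leq3$ occur, it takes polynomial time, because the recursion has depth at most three and needs only fixed bases of interaction vectors.

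To show that a game is not representable, we use the following test.

\begin{lemma}\label{lem:test}
Let $X_i=\{0,1,2\}$ for all $i\in N$, and let $\pi$ vanish outside $\{1,2\}^N$. Then $\pi$ is representable if and only if all its values lie in $V_N$.
\end{lemma}

\begin{proof}
Sufficiency follows from Lemma~\ref{lem:rep}. For $a\in\{1,2\}^N$, we have
\[
\pi(a)=\sum_{U\subseteq N}(-1)^{|N\setminus U|}\pi(a_U,0_{N\setminus U}).
\]
This alternating sum annihilates constants and all games $g_T$ with $T\neq N$. If $\pi$ is representable, it thus lies in $V_N$.
\end{proof}

For each $n$, fix an $n$-player game $G_n$ as in Lemma~\ref{lem:test} that has all $n$ unit vectors among its values. Then $G_n$ is representable if and only if $V_N=\R^N$, and in that case every $n$-player game is representable.

\section{Representations with unweighted players}\label{sec:unweighted}

We assign degree $\infty$ to maps that are not polynomial and define
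\[
p(\C)=\sup_{\vec c\in\C}\ \max\bigl\{\deg\vec c,\ \deg\vec x^\top\vec c(\vec x)\bigr\}\geq1 .
\]
Further, let $q(\C)$ be the least integer $q\geq1$ such that every $\vec c\in\C$ can be written as $\vec f+\vec h$, where $\vec f$ is separable and $\vec h$ is a polynomial map of degree at most $q$ whose homogeneous part of degree $q$ has a symmetric Jacobian. If there is no such integer, let $q(\C)=\infty$. The condition for $q$ implies the condition for $q+1$, and $q(\C)=1$ means that all members have the form~\eqref{eq:hkm}.

\begin{theorem}\label{thm:unweighted}
Let $p=p(\C)$ and $q=q(\C)$. For every finite game $G$, the following are equivalent:
\begin{enumerate}
\item $G$ is representable by $\C$ with unweighted players.
\item $G$ is a sum of identical-interest games among at most $p$ players and zero-sum games among at most $q$ players.
\end{enumerate}
The pairs that occur are exactly those with $p,q\in\{1,2,\dots,\infty\}$ and $q\leq p+1$, and distinct pairs give distinct classes of games. In particular, all finite games are representable if and only if $q=\infty$.
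\end{theorem}

This contains the unweighted characterization of~\cite{HKM}. If $q=1$, all representable games are potential games. If $q\geq2$, matching pennies is representable. A slight perturbation makes the multipliers rational without creating a pure equilibrium, and they can then be removed.

The proof distinguishes two cases according to the following quantity, which we use in both settings. The \emph{cross degree} $\delta(\vec c)$ is the least $d\geq0$ such that $\vec c=\vec f+\vec h$ with $\vec f$ separable and $\vec h$ polynomial of degree at most $d$, or $\infty$ if there is none. Let $\delta(\C)=\sup_{\vec c\in\C}\delta(\vec c)$. From now on, we always use the decomposition
\begin{equation}\label{eq:normal}
f_r(t)=c_r(t\vec 1_r),\qquad h_r(\vec x)=c_r(\vec x)-f_r(x_r).
\end{equation}
If $\delta(\vec c)$ is finite, then $\vec h$ is a polynomial map of degree at most $\delta(\vec c)$, and every monomial of $h_r$ contains a variable other than $x_r$.

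\subsection{Proof of Theorem~\ref{thm:unweighted}: Large cross degree}

A player who uses two resources pays for the effect of one on the other. The next identity isolates this payment from all other private costs. It holds for arbitrary weights.

\begin{lemma}\label{lem:split}
Let $i\in T$, let $r\neq s$ be resources of $\vec c\in\C$, and fix $\vec z$ and the vectors $\vec y_j=w_j\vec 1_{S_j}$ for $j\in T\setminus\{i\}$. Then $\kappa\vec 1_i\in V_T$, where
\[
\kappa=\Delta_{w_i\vec 1_r}\Bigl(\prod_{j\in T\setminus\{i\}}\Delta_{\vec y_j}\Bigr)c_s\,(\vec z+w_i\vec 1_s).
\]
\end{lemma}

\begin{proof}
Let $\vec v(\vec z,S)$ be the interaction vector at $\vec z$ with $S_i=S$, and consider
\[
\vec v(\vec z,\{r,s\})-\vec v(\vec z+w_i\vec 1_s,\{r\})-\vec v(\vec z,\{s\}).
\]
Its entries other than $i$ vanish, because $\Delta_{\vec a+\vec b}g(\vec z)=\Delta_{\vec a}g(\vec z+\vec b)+\Delta_{\vec b}g(\vec z)$. In entry $i$, the terms with $c_r$ cancel and the terms with $c_s$ give $w_i\kappa$.
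\end{proof}

\begin{lemma}\label{lem:large}
In the unweighted setting, $V_T=\R^T$ whenever $|T|\leq\delta(\C)$.
\end{lemma}

\begin{proof}
Let $n=|T|$, choose $\vec c\in\C$ with $\delta(\vec c)\geq n$, and abbreviate $\Delta_r=\Delta_{\vec 1_r}$. By Lemma~\ref{lem:split}, applied to each $i\in T$, it suffices to find resources $s,r_1,\dots,r_n$ with $r_1\neq s$ such that $\Delta_{r_1}\cdots\Delta_{r_n}c_s$ is non-zero at some point with $x_s\geq1$.

Suppose there are none, and fix $s$. Then every $n$-fold difference of $h_s$ that involves a direction other than $s$ vanishes. In particular, $\Delta_r\Delta_s^nh_s=0$ for all $r\neq s$, so $\Delta_s^nh_s$ depends only on $x_s$. It is zero on the $s$-axis by~\eqref{eq:normal}, and hence everywhere. Thus all $n$-fold differences of $h_s$ vanish. By Newton's interpolation formula, $h_s$ is a polynomial of degree at most $n-1$. This holds for all $s$ and contradicts $\delta(\vec c)\geq n$.
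\end{proof}

\subsection{Proof of Theorem~\ref{thm:unweighted}: Small cross degree}

In the remaining case, the contributions of $\vec f$ and $\vec h$ can be computed separately. We again allow arbitrary weights.

\begin{lemma}\label{lem:small}
Let $n=|T|\geq2$ and $\delta(\C)\leq n-1$. For $\vec c\in\C$, let $\vec H$ be the homogeneous part of degree $n-1$ of $\vec h$. Then $V_T=V_T^{\mathrm{sep}}+V_T^{\mathrm{cr}}$ with the following summands.
\begin{enumerate}
\item[(a)] $V_T^{\mathrm{sep}}$ is spanned by the vectors with entries
\begin{equation}\label{eq:sep}
w_i\Bigl(\prod_{j\in T\setminus\{i\}}\Delta_{w_j}\Bigr)f_r\,(t+w_i),\qquad i\in T,
\end{equation}
for all $\vec c\in\C$, resources $r$, and loads $t\geq0$.
\item[(b)] $V_T^{\mathrm{cr}}$ is one of $\{\vec 0\}$, $I_T$, $Z_T$, $\R^T$. It contains $Z_T$ if and only if some $\vec H$ has a non-symmetric Jacobian. It contains $I_T$ if and only if some $\vec x^\top\vec H(\vec x)$ is not identically zero.
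\end{enumerate}
\end{lemma}

\begin{proof}
The interaction vector~\eqref{eq:interaction} is the sum of a contribution of $\vec f$ and a contribution of $\vec h$. The function $f_r$ contributes~\eqref{eq:sep} with $t=z_r$ if $r$ lies in all sets $S_j$, and nothing otherwise.

Since $\deg\vec h\leq n-1$, an $(n-1)$-fold difference of $\vec h$ equals the corresponding derivative of $\vec H$. So $\vec h$ contributes $\prod_{j\in T}w_j$ times the sum of the constant vectors $\vec u(\vec r)$ over all tuples $\vec r\in\prod_{j\in T}S_j$, where
\[
u_i(\vec r)=\Bigl(\prod_{j\in T\setminus\{i\}}\partial_{r_j}\Bigr)H_{r_i}.
\]
If all $r_j$ are equal, then $\vec u(\vec r)=\vec 0$ by~\eqref{eq:normal}. Taking all $S_j$ equal to one singleton therefore yields the vectors~\eqref{eq:sep}. Taking singletons that are not all equal yields positive multiples of the remaining vectors $\vec u(\vec r)$. Hence $V_T=V_T^{\mathrm{sep}}+V_T^{\mathrm{cr}}$, where $V_T^{\mathrm{cr}}$ is the span of all $\vec u(\vec r)$.

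Permuting $\vec r$ permutes the entries of $\vec u(\vec r)$, so $V_T^{\mathrm{cr}}$ is invariant under permutations. If it contains a vector outside $I_T$, subtracting a suitable transposed copy gives a non-zero multiple of some $\vec 1_i-\vec 1_j$, and so it contains $Z_T$. Thus it is one of the four listed spaces. It contains $Z_T$ exactly if some $\vec u(\vec r)\notin I_T$, and it contains $I_T$ exactly if some $\vec u(\vec r)\notin Z_T$.

The differences $u_i(\vec r)-u_j(\vec r)$ are the derivatives of order $n-2$ of the polynomials $\partial_sH_r-\partial_rH_s$, which are homogeneous of degree $n-2$. They all vanish if and only if the Jacobian of $\vec H$ is symmetric. Finally, the product rule gives
\[
\sum_{i\in T}u_i(\vec r)=\Bigl(\prod_{j\in T}\partial_{r_j}\Bigr)\bigl(\vec x^\top\vec H(\vec x)\bigr).
\]
As $\vec x^\top\vec H(\vec x)$ is homogeneous of degree $n$, these sums all vanish if and only if it is zero.
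\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unweighted}]
Let $n=|T|$. We show that $V_T$ is the sum of $I_T$, included exactly if $n\leq p$, and $Z_T$, included exactly if $n\leq q$. The equivalence then follows from Lemma~\ref{lem:rep}, since constants are sums of games among one player.

For $n=1$ we have $V_T=\R^T=I_T$, as some cost function is non-zero. If $n\leq\delta(\C)$, then $p,q\geq n$ and Lemma~\ref{lem:large} applies.

Otherwise, Lemma~\ref{lem:small} applies. For unit weights, the vectors~\eqref{eq:sep} are $\Delta_1^{n-1}f_r(t+1)\cdot\vec 1_T$. So $V_T^{\mathrm{sep}}$ is zero if all $f_r$ have degree at most $n-2$, and it is $I_T$ if not. Hence $Z_T$ is absent exactly if every $\vec H$ has a symmetric Jacobian. This means $q\leq n-1$, because the off-diagonal entries of the Jacobian do not depend on the choice of the separable part.

The summand $I_T$ is absent exactly if
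\begin{equation}\label{eq:absent}
\deg f_r\leq n-2\ \text{ for all } r\qquad\text{and}\qquad\vec x^\top\vec H(\vec x)\equiv0
\end{equation}
for every $\vec c\in\C$. Clearly, this implies $p\leq n-1$. Conversely, let $p\leq n-1$. Then $\deg f_r\leq n-1$, and we write $a_r$ for the coefficient of $t^{n-1}$ in $f_r$. The part of degree $n$ of the social cost is $\sum_ra_rx_r^n+\vec x^\top\vec H(\vec x)$, and it vanishes. By~\eqref{eq:normal}, its second term has no monomial $x_r^n$. So both terms vanish, which is~\eqref{eq:absent}.

Distinct pairs give distinct spaces $V_N$ for some $N$, and thus distinct classes by Lemma~\ref{lem:test}. The bound $q\leq p+1$ follows from $\deg\vec c\leq p$. To realize a pair, note that $t^{p-1}$ has the pair $(p,1)$ and $2^t$ has the pair $(\infty,1)$. For finite $q\geq2$, the function $(x_1^{q-2}x_2,\,-x_1^{q-1})$ has the pair $(q-1,q)$, and $(2^{x_2},0)$ has the pair $(\infty,\infty)$. The pair of a union is the coordinatewise maximum, so all pairs with $q\leq p+1$ occur.
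\end{proof}

\section{Representations with weighted players}

In this section, all cost functions are continuous. With $f_r$ as in~\eqref{eq:normal}, let $E$ be the linear span of the functions $t\mapsto f_r(t+z)$ on $\R_{\geq0}$, for all $\vec c\in\C$, resources $r$, and $z\geq0$. We say that $\C$ is of \emph{finite type} if $\delta(\C)$ and $\dim E$ are both finite.

We recall the classical structure of $E$ when its dimension is finite. The translations form a continuous one-parameter semigroup on $E$, so they equal $\exp(zM)$ for a linear map $M$, which must be differentiation. Let $P$ be its characteristic polynomial. By the Cayley--Hamilton theorem and a dimension count, $E$ is the solution space of $P(d/dt)f=0$. Its complexification therefore has the basis $t^ke^{\lambda t}$ with $0\leq k<\mu_\lambda$, where $\mu_\lambda$ is the multiplicity of $\lambda\in\mathbb C$ as a root of $P$.

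We call the weights \emph{non-resonant} if $e^{\lambda w_i}\neq1$ for all $i\in N$ and all roots $\lambda\neq0$. This is no restriction when all roots are real. Define
\begin{equation}\label{eq:todd}
\td(u)=\frac{u}{1-e^{-u}},\qquad\theta_T(\lambda)=\bigl(\td(\lambda w_i)\bigr)_{i\in T}.
\end{equation}
Let $\Theta_T\subseteq\R^T$ be spanned by the real and imaginary parts of the derivatives
\[
\theta_T^{(k)}(\lambda)\quad(\lambda\neq0,\ 0\leq k<\mu_\lambda)\qquad\text{and}\qquad\theta_T^{(k)}(0)\quad(0\leq k\leq\mu_0-|T|).
\]

\begin{theorem}\label{thm:weighted}
Let $\C$ be a set of continuous cost functions.
\begin{enumerate}
\item If $\C$ is not of finite type, then for every $n$ there are weights $w_1,\dots,w_n$ with which all $n$-player games are representable.
\item If $\C$ is of finite type, then some finite game is not representable with any weights. For non-resonant weights, the representable games are the sums of games $g_T\colon X_T\to V_T$, where
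\[
V_T=\begin{cases}\R^T&\text{if }|T|\leq\max\{1,\delta(\C)\},\\ \Theta_T+V_T^{\mathrm{cr}}&\text{otherwise.}\end{cases}
\]
Here $V_T^{\mathrm{cr}}$ is given by Lemma~\ref{lem:small}(b). It is zero if $|T|>\delta(\C)+1$.
\end{enumerate}
\end{theorem}

For example, the separable functions $ae^{\phi t}+b$ with a fixed $\phi\neq0$ give $V_T=\R\cdot\theta_T(\phi)$ for $|T|\geq2$. Dividing $\pi_i$ by $\td(\phi w_i)$ then yields a potential game, in accordance with the known weighted potential for exponential costs~\cite{HKMo}. For polynomial costs, we obtain an exact threshold.

\begin{corollary}\label{cor:degree}
Let $n\geq3$. For any pairwise distinct weights, every $n$-player game is, up to additive constants, a weighted congestion game without dummies whose costs are polynomials of degree $3n-5$ with non-negative coefficients. The game $G_n$ is not representable by separable polynomials of smaller degree, whatever the weights and coefficients.
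\end{corollary}

\begin{proof}
Let $\C$ be $\{t^d\}$ or the set of all univariate polynomials of degree at most $d$. In both cases, $\delta(\C)=0$ and $P(\lambda)=\lambda^{d+1}$. Near zero,
\[
\td(u)=1+\frac u2+\sum_{k\geq1}\frac{B_{2k}}{(2k)!}u^{2k},
\]
and the Bernoulli numbers $B_{2k}$ are non-zero. By Theorem~\ref{thm:weighted}, $V_N$ is spanned by the vectors
\[
(w_1^k,\dots,w_n^k)\qquad\text{with }k\in\{0,1,2,4,6,\dots\}\text{ and }k\leq d+1-n.
\]
The $n$-th exponent in this list is $2n-4$. If $d<3n-5$, there are fewer than $n$ vectors, so $G_n$ is not representable. If $d=3n-5$, there are $n$ vectors. They are independent for distinct positive weights, since a non-zero polynomial with at most $n$ terms has fewer than $n$ positive roots by Descartes' rule of signs. Finally, a dummy load $z$ on a resource with cost $\rho t^d$ can be removed by using the cost $\rho(t+z)^d$.
\end{proof}

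Both parts of the proof of Theorem~\ref{thm:weighted} use the linear map $L_T\colon E\to\R^T$ given by
\[
(L_Tf)_i=w_i\Bigl(\prod_{j\in T\setminus\{i\}}\Delta_{w_j}\Bigr)f\,(w_i).
\]
Choosing $S_j=\{r\}$ for all $j$ and $\vec z$ on the $r$-axis in~\eqref{eq:interaction} shows that $L_T(E)\subseteq V_T$ always holds. In the situation of Lemma~\ref{lem:small}, we have $L_T(E)=V_T^{\mathrm{sep}}$.

\subsection{Proof of Theorem~\ref{thm:weighted}: Sets not of finite type}

Let $N=[n]$. We need weights with $V_N=\R^N$.

\paragraph{Case $\delta(\C)=\infty$:}
Choose $\vec c\in\C$ with $\delta(\vec c)\geq n$. We claim that, for some $\varepsilon>0$, the function $\vec x\mapsto\vec c(\varepsilon\vec x)$ on $\Z^m_{\geq0}$ has cross degree at least $n$.

Otherwise, each $h_s$ agrees with a polynomial of degree at most $n-1$ on each of the sets $\{\vec x\in2^{-k}\Z_{\geq0}^m:x_s>0\}$. These sets are nested, so the polynomial does not depend on $k$. Their union is dense, so $h_s$ equals this polynomial by continuity. This contradicts $\delta(\vec c)\geq n$.

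Now give all players weight $\varepsilon$. Up to the factor $\varepsilon$, the interaction vectors include those of $\vec x\mapsto\vec c(\varepsilon\vec x)$ for unweighted players. Lemma~\ref{lem:large} yields $V_N=\R^N$.

\paragraph{Case $\dim E=\infty$:}
Let $D=n(n+1)/2$. Choose linearly independent functions $g_0,\dots,g_D\in E$ and points $t_0,\dots,t_D$ with $\det(g_a(t_b))_{a,b}\neq0$. For small $\varepsilon>0$, the determinant remains non-zero when the points are rounded to $\varepsilon\Z_{\geq0}$. Fix such an $\varepsilon$. The $D+1$ sequences $(g_a(k\varepsilon))_{k\geq0}$ are then linearly independent.

Let $w_i=i\varepsilon$, and suppose that $V_N\neq\R^N$. Then there is $\beta\in\R^N\setminus\{\vec 0\}$ orthogonal to $L_N(E)$. Consider
\[
Q(y)=\sum_{i=1}^n\beta_iw_i\,y^i\prod_{j\neq i}(y^j-1).
\]
This polynomial has degree at most $D$. It is non-zero, because for the least $i$ with $\beta_i\neq0$ the coefficient of $y^i$ is $\pm\beta_iw_i$. If $\tau$ denotes translation by $\varepsilon$, orthogonality says that $(Q(\tau)f)(0)=0$ for all $f\in E$. Since $E$ is translation invariant, all sequences $(f(k\varepsilon))_{k\geq0}$ with $f\in E$ satisfy the linear recurrence with characteristic polynomial $Q$. Its solution space has dimension at most $D$, a contradiction.\qed

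\subsection{Proof of Theorem~\ref{thm:weighted}: Sets of finite type}

Write $\delta=\delta(\C)$. For $n>\max\{\delta+1,\dim E\}$ and arbitrary weights, Lemma~\ref{lem:small} gives $V_N=L_N(E)\neq\R^N$. So $G_n$ is not representable with any weights.

By Lemma~\ref{lem:rep}, it remains to compute $V_T$ for non-resonant weights. Let $n=|T|$. If $n=1$, then $V_T=\R^T$, because the cost functions are analytic and not all zero.

\paragraph{Case $2\leq n\leq\delta$:}
Choose $\vec c\in\C$, a resource $s$, and a monomial of degree $\delta$ in $h_s$. It contains a variable $x_r$ with $r\neq s$. Given $i\in T$, choose resources $(r_j)_{j\in T}$ such that $r_i=r$ and $\prod_{j\in T}x_{r_j}$ divides the monomial.

Apply Lemma~\ref{lem:split} with $S_j=\{r_j\}$. The difference in direction $r$ annihilates $f_s$, so $\kappa$ is a polynomial in $\vec z$. Its part of degree $\delta-n$ arises by applying $\prod_{j\in T}w_j\partial_{r_j}$ to the part of degree $\delta$ of $h_s$, and it is non-zero by the choice of the $r_j$. Hence $\kappa\neq0$ for some $\vec z\geq\vec 0$, and $\vec 1_i\in V_T$. Thus $V_T=\R^T$.

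\paragraph{Case $n>\max\{1,\delta\}$:}
By Lemma~\ref{lem:small}, we have to show that $L_T(E)=\Theta_T$. We extend $L_T$ to complex-valued functions by the same formula. Entry $i$ of $L_T(e^{\lambda t})$ is $w_ie^{\lambda w_i}\prod_{j\neq i}(e^{\lambda w_j}-1)$. Therefore
\[
L_T(e^{\lambda t})=\Gamma(\lambda)\,\theta_T(\lambda),\qquad\text{where }\ \Gamma(\lambda)=\frac1\lambda\prod_{j\in T}(e^{\lambda w_j}-1).
\]
Differentiating with respect to $\lambda$ gives $L_T(t^ke^{\lambda t})=(\Gamma\theta_T)^{(k)}(\lambda)$.

By non-resonance, $\theta_T$ is holomorphic at every root of $P$, and $\Gamma$ does not vanish at the non-zero roots. At $0$, it has a zero of order exactly $n-1$. If $\Gamma$ vanishes to order $o$ at $\lambda$, then the product rule shows that the derivatives of $\Gamma\theta_T$ of order less than $\mu_\lambda$ span the same space as the derivatives of $\theta_T$ of order less than $\mu_\lambda-o$. Summing over the roots and taking real and imaginary parts gives $L_T(E)=\Theta_T$.\qed

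\section{Equilibria with rational probabilities}\label{sec:rational}

We return to unweighted players. From now on, equilibria may be mixed. When pure equilibria are not guaranteed, one may still hope for equilibria that can be written down as fractions.

\begin{theorem}\label{thm:rational}
Let $\C$ be a composition-closed set of rational-valued cost functions. Every unweighted resource graph game with a cost function from $\C$ has an equilibrium with rational probabilities if and only if at least one of the following holds:
\begin{enumerate}
\item All members of $\C$ have the form~\eqref{eq:hkm}.
\item All members of $\C$ are affine.
\end{enumerate}
If neither holds, then for every finite game $G$ with rational costs there is an unweighted resource graph game with a cost function from $\C$ whose players include those of $G$, and whose equilibria correspond bijectively to those of $G$ by restriction.
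\end{theorem}

Bubelis~\cite{Bub} shows that every real algebraic number is a player's payoff in the unique equilibrium of some three-player game with rational data. Outside the two classes of the theorem, there are thus games whose unique equilibrium generates a number field of arbitrarily large degree.

\subsection{Proof of Theorem~\ref{thm:rational}: Sufficiency}

Under condition~1, pure equilibria exist by~\cite{HKM}. Under condition~2, the expected cost of each pure strategy is an affine function of the other players' probabilities, with rational coefficients. Fix an equilibrium with supports $Y_i\subseteq X_i$. Consider the mixed profiles that are supported within the sets $Y_i$ and against which every strategy in every $Y_i$ is a best response. They form a non-empty rational polytope of equilibria, and its vertices are rational.\qed

\subsection{Proof of Theorem~\ref{thm:rational}: Necessity}

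We show that two-player interactions and a single type of three-player interaction simulate any game.

\begin{lemma}\label{lem:sim}
Let $\alpha,\beta\in\{-1,0,1\}$, and let $G$ be a finite game with rational costs. There is a game $G'$ with additional players such that the following hold.
\begin{enumerate}
\item[(a)] $G'$ is a sum of rational games among at most two players and rational games among three players whose values are multiples of $(1,\alpha,\beta)$.
\item[(b)] Restriction is a bijection from the equilibria of $G'$ to those of $G$.
\end{enumerate}
If $G$ has three players, the summands of $G'$ can be computed in polynomial time.
\end{lemma}

\begin{proof}
Let $N=[n]$ be the player set of $G$, and let $\sigma_{i,a}$ be the probability with which player $i$ plays $a$. We specify $G'$ by its expected costs, which are affine in each player's probabilities.

For every partial profile $k=a_U$ with $\emptyset\neq U\subseteq N$, add a \emph{value player} and a \emph{guard}. Both have strategies $0$ and $1$, and they play $1$ with probabilities $\xi_k$ and $\eta_k$, respectively. Define the \emph{target}
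\[
t_k=\begin{cases}\frac14+\frac12\,\sigma_{j,a_j}&\text{if }U=\{j\},\\[2pt]
\frac14+\frac12\,\xi_{k'}\xi_{k''}&\text{if }|U|\geq2,\end{cases}
\]
where, in the second case, $j=\max U$, $k'=a_{U\setminus\{j\}}$, and $k''=a_{\{j\}}$. Targets always lie in $[1/4,3/4]$.

Let $M$ be the number of indices $k$ plus one. Guard $k$ has cost $\eta_k(t_k-\xi_k)$, and value player $k$ has the basic cost $M\xi_k(\eta_k-\frac12)$. Whenever a guard's cost contains the term $\frac12\eta_k\xi_{k'}\xi_{k''}$, we add $\alpha$ times this term to the cost of value player $k'$ and $\beta$ times this term to that of value player $k''$. In total, value player $k$ has cost
\[
\xi_k\bigl(M(\eta_k-\tfrac12)+\varphi_k\bigr).
\]
Here $|\varphi_k|<M/2$, and $\varphi_k$ depends only on other value players and on the guards of larger partial profiles.

If $\xi_k=t_k$ for all $k$, then $\xi_{a_U}$ is a multi-affine polynomial in $(\sigma_{j,a_j})_{j\in U}$ in which $\prod_{j\in U}\sigma_{j,a_j}$ has a non-zero coefficient. By induction on $|U|$, each such product is a rational affine function of $\xi$. Hence there are rational affine functions $\ell_{i,a}$ such that, whenever all targets are met, $\ell_{i,a}(\xi)$ is the expected cost in $G$ of strategy $a$ of player $i$. In $G'$, give player $i\in N$ the cost $\sum_a\sigma_{i,a}\ell_{i,a}(\xi)$. Statement~(a) holds by construction. For $n=3$, the number of indices and the sizes of all coefficients are polynomial.

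Consider an equilibrium of $G'$. If $\xi_k>t_k$, then $\eta_k=1$, which forces $\xi_k=0$ and contradicts $t_k>0$. If $\xi_k<t_k$, then $\eta_k=0$, which forces $\xi_k=1$ and contradicts $t_k<1$. So all targets are met, and $\sigma$ is an equilibrium of $G$. Since every value player randomizes, we also have $\eta_k=\frac12-\varphi_k/M$.

Conversely, given $\sigma$, the equations $\xi_k=t_k$ determine $\xi$ in order of increasing $|U|$. The equations $\eta_k=\frac12-\varphi_k/M$ then determine values $\eta_k\in(0,1)$ in order of decreasing $|U|$. With these values, all added players are indifferent. Thus every equilibrium of $G$ extends to exactly one equilibrium of $G'$.
\end{proof}

Now suppose that neither condition of Theorem~\ref{thm:rational} holds, and let $p=p(\C)$ and $q=q(\C)$. Then $q\geq2$. If $p,q\leq2$, every $\vec c\in\C$ would have degree at most two, and its quadratic part would be the gradient of a cubic form $\Phi$. By Euler's identity, the cubic part of the social cost would be $3\Phi$, so $\Phi=0$ and $\vec c$ would be affine. Hence $p\geq3$ or $q\geq3$. Since $q\leq p+1$, we have $p\geq2$ in both cases.

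Apply Lemma~\ref{lem:sim} with $(\alpha,\beta)=(1,1)$ if $p\geq3$, and with $(\alpha,\beta)=(-1,0)$ otherwise. By Theorem~\ref{thm:unweighted}, the game $G'$ is representable. The multipliers can be chosen rational and then removed. This proves the last statement of Theorem~\ref{thm:rational}. Taking for $G$ a game without rational equilibria, as provided by~\cite{Bub}, proves necessity.\qed

\section{Complexity of computing equilibria}

Fix a finite set $\C$ of rational-valued cost functions that can be evaluated in time polynomial in the total load. An instance of $\textsc{Nash}(\C)$ is an unweighted $\C$-game with rational multipliers in binary encoding and explicitly listed strategies. The task is to compute an exact equilibrium. In cases~1--3 below, the output is rational. In case~4, we use the real-valued search problems of~\cite{EY}.

\begin{theorem}\label{thm:complexity}
Let $\C$ be as above, $p=p(\C)$, and $q=q(\C)$.
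\begin{enumerate}
\item If $p=1$, then $\textsc{Nash}(\C)$ is solvable in polynomial time.
\item If $p\geq2$ and $q=1$, it is $\mathsf{CLS}$-hard and reduces to a problem in $\mathsf{PLS}$. For $p=2$, it is $\mathsf{CLS}$-complete.
\item If $p=q=2$, it is $\mathsf{PPAD}$-complete.
\item In all other cases, it is $\mathsf{FIXP}$-complete.
\end{enumerate}
\end{theorem}

\begin{proof}
All hardness proofs use the polynomial-time version of Lemma~\ref{lem:rep}.

In case~1, the cost function is $\vec A\vec x+\vec b$ with $\vec A$ skew-symmetric, and we use the linear program of Cai et al.~\cite{CCDP}. The total expected cost $\sum_i\pi_i(\sigma)$ is the expectation of $\vec b^\top\vec x$, so it is linear in $\sigma$. Minimize $\sum_i(\pi_i(\sigma)-\zeta_i)$ over mixed profiles $\sigma$ and numbers $\zeta_i$, subject to the linear constraints $\zeta_i\leq\pi_i(a,\sigma_{-i})$ for all $i$ and $a\in X_i$. Each summand is non-negative, and the optimum is zero because an equilibrium exists. Hence every optimal $\sigma$ is an equilibrium.

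In case~3, every two-player game is representable, so hardness follows from~\cite{CDT}. The costs are affine, as shown in the previous section. The instance is thus a polymatrix game, and exact equilibria of polymatrix games can be found in $\mathsf{PPAD}$~\cite{EY}.

In case~2, every sum of identical-interest games among two players is representable. Computing an exact equilibrium of such a game is $\mathsf{CLS}$-hard, even with two strategies per player~\cite[Main Theorem~2]{APY}. A pure equilibrium is obtained by local search on the potential of~\cite[Lemma~1]{HKM}. For $p=2$, the costs are affine, so the problem also lies in $\mathsf{PPAD}$, and $\mathsf{PPAD}\cap\mathsf{PLS}=\mathsf{CLS}$~\cite{FGHS}.

In case~4, we have $p,q\geq2$ and $\max\{p,q\}\geq3$. As in the previous section, Lemma~\ref{lem:sim} gives a reduction from three-player games, for which the problem is $\mathsf{FIXP}$-complete~\cite{EY}. Solutions are mapped back by a projection. For membership, note that a copy has a bounded number $m$ of resources, so $n$ players induce at most $(n+1)^m$ load vectors on it. Adding the players one at a time computes the distribution of the other players' load by an arithmetic circuit of polynomial size. This gives such circuits for all expected costs $\pi_i(a,\sigma_{-i})$. Hence Nash's map, whose fixed points are the equilibria, has a polynomial-size circuit over $\{+,-,\times,/,\max\}$.
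\end{proof}

For weighted players, the last case is reached already with separable quadratic costs.

\begin{theorem}\label{thm:quadratic}
It is $\mathsf{FIXP}$-complete to compute an exact equilibrium of a weighted congestion game with integer weights, explicitly listed strategies, and costs $c_r(t)=\rho_rt^2$ with positive rational $\rho_r$.
\end{theorem}

\begin{proof}
The expected cost of a pure strategy is an explicit polynomial of degree at most two in the other players' probabilities, so Nash's map gives membership.

For hardness, apply Lemma~\ref{lem:sim} with $\alpha=\beta=1$ to a three-player game, and give the players of $G'$ the weights $1,2,3,\dots$. For the cost function $t^2$ and dummy load $z\in\{0,1\}$, the interaction vectors of one, two, and three players are
\[
w_i(z+w_i)^2,\qquad w_iw_j\,(2z+2w_i+w_j,\ 2z+w_i+2w_j),\qquad 2w_iw_jw_k\,(1,1,1).
\]
Since $w_i\neq w_j$, the two vectors for a pair span $\R^2$. All these vectors have polynomial encoding length. The construction of Lemma~\ref{lem:rep} therefore represents $G'$ with rational multipliers in polynomial time.
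\end{proof}

\end{document}
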